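# A short self-contained proof of global exponential stability for Lipschitz strongly pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Ha, Strodiot and Vuong proved that the projected dynamical system of a variational inequality with a $\gamma$-strongly pseudomonotone, $L$-Lipschitz operator has a unique equilibrium, which is globally exponentially stable for step sizes $0<\alpha<2\gamma/L^2$. We derive the whole statement from one elementary inequality. Stability reduces to the sign of a discriminant. Existence and uniqueness, previously imported from a separate theorem, follow by testing the operator at a midpoint, which shows that a projected step of suitable size is a quasi-contraction. The proof uses no compactness and no topological fixed point theorem. It works in any real Hilbert space and covers the larger known range $0<\alpha<4\gamma/L^2$.

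**Keywords** Variational inequality · Strong pseudomonotonicity · Projected dynamical system · Exponential stability · Quasi-contraction

## 1 Introduction

This paper gives a short proof that the system

$$\frac{dx}{dt}=\lambda\{P_\Omega(x-\alpha F(x))-x\},\qquad \lambda,\alpha>0, \tag{1}$$

has a unique equilibrium which attracts every trajectory exponentially fast. We assume that $\Omega$ is nonempty, closed and convex, that $F$ is strongly pseudomonotone with modulus $\gamma$ and Lipschitz continuous with modulus $L$, and that $\alpha<4\gamma/L^2$. The equilibria of (1) are the solutions of the variational inequality defined by $F$ and $\Omega$, so (1) is a continuous-time method for that problem.

Pappalardo and Passacantando [13] obtained exponential stability for strongly monotone Lipschitz operators and $\alpha<2\gamma/L^2$. Hu and Wang [5] treated strongly pseudomonotone operators, assuming that an equilibrium exists and that $\gamma>2L$. Ha, Strodiot and Vuong [4, Theorem 2] removed these two assumptions for $\alpha<2\gamma/L^2$. This is the theorem reproved here. Their argument uses Young's inequality and polarization to show that a projected step contracts distances to the solution, as in [6], and then transfers this contraction to the flow.

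The other short route known to us uses two estimates of Vuong [14], restated in [10, Proposition 2.1]. If $x^*$ is the solution and $y=P_\Omega(x-\alpha F(x))$, they read

$$\langle x-y,x-x^*\rangle\ge\Big(1-\frac{\alpha L^2}{4\gamma}\Big)\|x-y\|^2,\qquad \|x-x^*\|\le\frac{1+\alpha\gamma+\alpha L}{\alpha\gamma}\|x-y\|. \tag{2}$$

Together they give exponential stability for $\alpha<4\gamma/L^2$, so that range is not new. Meher, Panda and Pani [10,11] have recently used these estimates for stochastic versions of (1).

Both routes start from a solution supplied by a separate existence theorem [7, Theorem 2.1]; see also [12]. The classical tools for such theorems are compactness, coercivity and Brouwer's theorem or degree theory [3,8].

We simplify the proof in two ways. First, we eliminate the external existence theorem. The inequality needed for stability, combined with one use of strong pseudomonotonicity at a midpoint, shows directly that the iterates of a projected step form a Cauchy sequence. Second, we obtain stability from that inequality in a single chain, without the contraction estimate of [4] or either estimate in (2).

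The basic inequality is standard and underlies [4,6,14]. The resulting quadratic form also occurs, for strongly monotone inclusions, in the proof of [11, Proposition 3.1], where it is split by Young's inequality; we keep it whole. Solving variational inequalities by iterating a projected step goes back to Lions and Stampacchia [9] in the coercive linear case. The contractive condition (6) below is a variant of Chatterjea's [1] and a special case of Ćirić's [2], and the diameter argument following it is Ćirić's. To our knowledge, the new observation is that strong pseudomonotonicity and Lipschitz continuity imply (6).

Section 2 fixes the setting. Section 3 contains the proof, Section 4 gives two examples, and Section 5 concludes.

## 2 Preliminaries

Let $H$ be a real Hilbert space, for instance $\mathbb R^n$, and let $\Omega\subseteq H$ be nonempty, closed and convex. Let $F:D\to H$, where $D=\Omega$ or $D=H$. The second choice allows initial points outside $\Omega$. Problem $\mathrm{VI}(F,\Omega)$ asks for $x^*\in\Omega$ with

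$$\langle F(x^*),z-x^*\rangle\ge0\qquad\forall z\in\Omega .$$

**Definition 1** Let $\gamma,L>0$. We call $F$

(a) *$\gamma$-strongly pseudomonotone on $\Omega$* if, for all $y,z\in\Omega$,
$$\langle F(z),y-z\rangle\ge0\ \Longrightarrow\ \langle F(y),y-z\rangle\ge\gamma\|y-z\|^2;$$

(b) *$L$-Lipschitz on $D$* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in D$.

We write $P_\Omega(w)$ for the point of $\Omega$ nearest to $w$. We need only its two textbook properties [8].

**Lemma 1** *A point $y\in\Omega$ equals $P_\Omega(w)$ if and only if $\langle w-y,y-z\rangle\ge0$ for all $z\in\Omega$. Moreover, $P_\Omega$ is nonexpansive.*

*Proof* The quantity
$$\|w-y+t(y-z)\|^2-\|w-y\|^2=2t\langle w-y,y-z\rangle+t^2\|y-z\|^2$$
is nonnegative for all $t\in[0,1]$ exactly when $\langle w-y,y-z\rangle\ge0$. This proves the first claim. Adding these inequalities for $y=P_\Omega(w)$ and $y'=P_\Omega(w')$ gives $\|y-y'\|^2\le\langle w-w',y-y'\rangle$, which implies the second. □

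Put
$$T_\alpha x=P_\Omega(x-\alpha F(x)),\qquad x\in D.$$
The equilibria of (1) are the fixed points of $T_\alpha$. By Lemma 1, for every $\alpha>0$ these are exactly the solutions of $\mathrm{VI}(F,\Omega)$. In particular, they do not depend on $\alpha$.

**Remark 1** If $F$ is Lipschitz on $D$, each $x(0)\in D$ determines a unique trajectory $x:[0,\infty)\to D$ of (1). For $D=H$ this is the Picard–Lindelöf theorem for a globally Lipschitz vector field. For $D=\Omega$, apply that theorem to $\dot x=\lambda(T_\alpha P_\Omega x-x)$. Its solution satisfies
$$x(t)=e^{-\lambda t}x(0)+\int_0^t\lambda e^{-\lambda(t-s)}\,T_\alpha P_\Omega x(s)\,ds .$$
This is an average of points of $\Omega$, so the solution stays in $\Omega$ and solves (1).

## 3 Global exponential stability

Both theorems of this section come from the following inequality.

**Lemma 2** *Let $F$ be $L$-Lipschitz on $D$. For $\alpha>0$, $x\in D$ and $z\in\Omega$, put $y=T_\alpha x$, $a=\|x-y\|$ and $b=\|y-z\|$. Then*

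$$\langle x-y,y-z\rangle\ge\alpha\langle F(y),y-z\rangle-\alpha L\,ab. \tag{3}$$

*Proof* By Lemma 1 the left side is at least $\alpha\langle F(x),y-z\rangle$. Replacing $F(x)$ by $F(y)$ changes this by at most $\alpha Lab$. □

**Theorem 1** *Let $F$ be $\gamma$-strongly pseudomonotone on $\Omega$ and $L$-Lipschitz on $D$. Then $\mathrm{VI}(F,\Omega)$ has exactly one solution $x^*$. For all $\lambda,\alpha>0$, it is the only equilibrium of* (1).

*Proof* It suffices to show that $T=T_\sigma$ has exactly one fixed point for one step size $\sigma>0$. Choose
$$\sigma=\frac{\gamma}{2L^2},\qquad k=\sigma L,\qquad q=\frac1{\sqrt{1+k^2}}<1,$$
and note that $\sigma\gamma/2=k^2$.

Let $x,x'\in\Omega$, and put $y=Tx$, $z=Tx'$ and $m=(y+z)/2\in\Omega$. The vectors $y-m$ and $z-m$ are opposite. After exchanging $x$ and $x'$ if necessary, we therefore have $\langle F(m),y-m\rangle\ge0$. With $a,b$ as in Lemma 2, strong pseudomonotonicity gives

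$$\langle F(y),y-z\rangle=2\langle F(y),y-m\rangle\ge2\gamma\|y-m\|^2=\tfrac{\gamma}{2}b^2. \tag{4}$$

By (3) with step size $\sigma$ and (4), we have $\langle x-y,y-z\rangle\ge k^2b^2-kab$. Hence

$$\|x-z\|^2=a^2+b^2+2\langle x-y,y-z\rangle\ge(a-kb)^2+(1+k^2)b^2. \tag{5}$$

Thus $b\le q\|x-z\|$. Allowing for the exchange, we have proved

$$\|Tx-Tx'\|\le q\max\{\|x-Tx'\|,\ \|x'-Tx\|\}\qquad\forall x,x'\in\Omega. \tag{6}$$

In particular, $T$ has at most one fixed point.

Take $x_0\in\Omega$ and set $x_{j+1}=Tx_j$. Fix $n\ge1$ and let $d_j$ be the diameter of $\{x_j,\dots,x_n\}$. By (6), $d_{j+1}\le qd_j$ for $0\le j<n$. Also $d_0\le\|x_0-x_1\|+d_1\le\|x_0-x_1\|+qd_0$. Therefore

$$\|x_j-x_n\|\le q^jd_0\le\frac{q^j}{1-q}\|x_0-x_1\|\qquad(0\le j\le n).$$

So $(x_j)$ is a Cauchy sequence in $\Omega$. Its limit is a fixed point, because $T$ is continuous. □

**Definition 2** An equilibrium $x^*$ of (1) is *globally exponentially stable* if there are $\mu,\eta>0$ such that every trajectory satisfies

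$$\|x(t)-x^*\|\le\mu\,e^{-\eta t}\|x(0)-x^*\|\qquad\forall t\ge0. \tag{7}$$

**Theorem 2** *Let $F$ be $\gamma$-strongly pseudomonotone on $\Omega$ and $L$-Lipschitz on $D$. If $\lambda>0$ and $0<\alpha<4\gamma/L^2$, then the unique equilibrium $x^*$ of* (1) *is globally exponentially stable, with $\mu=1$.*

*Proof* The condition on $\alpha$ says that the form $Q(a,b)=a^2-\alpha Lab+\alpha\gamma b^2$ has negative discriminant. It is therefore positive definite, so $Q(a,b)\ge c(a+b)^2$ for some constant $c>0$.

Let $x\in D$ and take $z=x^*$ in Lemma 2. Since $\langle F(x^*),y-x^*\rangle\ge0$, we have $\langle F(y),y-x^*\rangle\ge\gamma b^2$. Then (3) and the triangle inequality give

$$\langle x-y,x-x^*\rangle=a^2+\langle x-y,y-x^*\rangle\ge Q(a,b)\ge c\|x-x^*\|^2. \tag{8}$$

Along a trajectory, $\dot x=-\lambda(x-y)$, so $\frac{d}{dt}\|x-x^*\|^2\le-2\lambda c\|x-x^*\|^2$. Integrating gives (7) with $\mu=1$ and $\eta=\lambda c$. □

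This completes the proof of [4, Theorem 2]. We next record explicit rates.

**Remark 2** Expanding both sides verifies the identity
$$(1+\alpha L+\alpha\gamma)\,Q(a,b)=\Big(\alpha\gamma-\frac{\alpha^2L^2}{4}\Big)(a+b)^2+\Big[\Big(1+\frac{\alpha L}{2}\Big)a-\Big(\alpha\gamma+\frac{\alpha L}{2}\Big)b\Big]^2 .$$
Thus Theorem 2 holds with
$$\eta=\frac{\lambda\alpha\,(4\gamma-\alpha L^2)}{4(1+\alpha L+\alpha\gamma)}.$$
This exceeds the rate obtained by combining the two estimates (2) by the factor $(1+\alpha L+\alpha\gamma)/(\alpha\gamma)$.

The rate computed in [4] also follows from Lemma 2. The derivation below is a condensed form of the one given there.

**Corollary 1** [4] *Under the assumptions of Theorem 2, suppose that $\alpha<2\gamma/L^2$, and put $\rho=(1+2\alpha\gamma-\alpha^2L^2)^{-1/2}<1$. Then* (7) *also holds with $\mu=1$ and $\eta=\lambda(1-\rho)$.*

*Proof* In the notation of (8), we have $\langle x-y,y-x^*\rangle\ge\alpha\gamma b^2-\alpha Lab$. Expanding as in (5) gives $\|x-x^*\|^2\ge(a-\alpha Lb)^2+b^2/\rho^2$, so $b\le\rho\|x-x^*\|$. Consequently,
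$$\langle x-y,x-x^*\rangle\ge\|x-x^*\|^2-b\|x-x^*\|\ge(1-\rho)\|x-x^*\|^2,$$
and we integrate as before. □

**Remark 3** The auxiliary existence statement [4, Theorem 1], quoted there from [7], assumes continuity in place of Lipschitz continuity. We do not reprove that more general statement. It is not needed here, since Lipschitz continuity is a hypothesis of [4, Theorem 2].

## 4 Examples

The first example shows why the proof uses (6) instead of Banach's contraction condition.

**Example 1** Let $\Omega=H=\mathbb R$ and $F(x)=x+2\sin x$, which is $3$-Lipschitz. We can write $F(x)=w(x)x$ with $w(x)\ge1-2/\pi>1/3$. If $F(z)(y-z)\ge0$, then $z(y-z)\ge0$, and so
$$F(y)(y-z)=w(y)\big[(y-z)^2+z(y-z)\big]\ge\tfrac13(y-z)^2 .$$
Thus $F$ is strongly pseudomonotone with $\gamma=1/3$. Since $T_\alpha'(\pi)=1+\alpha$, no step size $\alpha>0$ makes $T_\alpha$ even nonexpansive. Nevertheless, $T_{1/54}$ satisfies (6), and Theorem 2 applies for $0<\alpha<4/27$.

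The second example shows that the constant $4$ cannot be increased in Theorem 2 as stated, that is, with $\mu=1$ and with $D=H$ allowed.

**Example 2** Let $D=H=\mathbb R^2$, $\Omega=\mathbb R\times\{0\}$ and
$$F(x)=(\gamma x_1-\omega x_2,\ \omega x_1+\gamma x_2),\qquad\gamma,\omega>0.$$
This operator is strongly monotone, hence strongly pseudomonotone, with modulus $\gamma$. Here $L^2=\gamma^2+\omega^2$, $x^*=0$ and
$$\langle x-T_\alpha x,x\rangle=\alpha\gamma x_1^2-\alpha\omega x_1x_2+x_2^2 .$$
At $x=(2,\alpha\omega)$ the right side equals $\alpha(4\gamma-\alpha\omega^2)$. If $\alpha>4\gamma/\omega^2$, the trajectory from this point initially moves away from $x^*$, so (7) fails with $\mu=1$.

Given $C>4$, such an $\alpha$ can be chosen below $C\gamma/L^2$ once $\omega/\gamma$ is large enough. The example does not exclude exponential stability with $\mu>1$.

## 5 Conclusion

For a Lipschitz, strongly pseudomonotone operator, inequality (3) accounts for the whole theorem of Ha, Strodiot and Vuong. Applied to two projected points, after a sign test at their midpoint, it gives existence and uniqueness of the equilibrium. Applied to a projected point and the equilibrium, it gives global exponential stability for $0<\alpha<4\gamma/L^2$. The argument does not decide whether stability with $\mu>1$ persists for all larger step sizes.
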